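# What Does Variational Rejection Sampling Optimize?

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational Rejection Sampling (VRS) and its reparameterized form (RVRS) improve a parametric proposal with a soft accept–reject step. Their gradient estimators are derived for a frozen rejection threshold, yet in training the threshold is adapted to hold the acceptance rate near a target $1/K$. We ask what the resulting algorithm optimizes. The unbiased ELBO gradient in general optimizes nothing: in a linear Gaussian model with a mixture proposal, it drives the KL divergence to $+\infty$ and the log evidence to $-\infty$. By contrast, a simpler gradient that ignores the rejection step is the exact gradient of an explicit objective. For every model and proposal, this objective lies between the $K$-sample importance weighted bound and the VRS ELBO. We characterize the acceptance functions that admit such guarantees, prove convergence of a single-sample algorithm with online threshold adaptation, and obtain variational gaps of order $K^{-\beta}$ for any $\beta\ge1$ under a moment condition.

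## 1 Introduction

Rejection sampling is a simple way to trade computation for accuracy in variational inference. VRS (Grover et al., 2018) accepts a proposal with a probability that increases with its importance weight, and a threshold $T$ controls how selective this step is. Jankowiak and Phan (2023) derived a reparameterized gradient for VRS and found that the resulting method, RVRS, outperforms importance weighted autoencoders (IWAE; Burda et al., 2016) in experiments.

In practice RVRS departs from ELBO maximization in two ways. A covariance term is dropped from the gradient for the model parameters, and $T$ is continually adjusted to meet a target acceptance rate. Jankowiak and Phan justify the first change empirically. Grover et al., who adapt $T$ by a quantile rule, regard the second as a minor source of bias. To our knowledge neither change has been analyzed.

We show that the two changes have to be understood together. Adapting $T$ can make the unbiased gradient diverge, and the same adaptation makes the truncated gradient exact. Our results are as follows.

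1. At every target acceptance rate, the ELBO gradient can diverge, even if the proposal family contains the exact posterior.
2. At acceptance rate $1/K$, the truncated model gradient and a new single-sample proposal gradient together form the gradient of an explicit function $\mathcal F_K$.
3. We have $\mathrm{IWAE}_K\le\mathcal F_K\le\text{VRS ELBO}$, with no moment assumptions. The logistic acceptance function is extremal for this property.
4. Stochastic ascent on $\mathcal F_K$ with an online threshold converges at the usual nonconvex rate. Sharper acceptance functions reduce the gap from order $1/K$ to order $K^{-\beta}$ without a vanishing gradient signal-to-noise ratio.

## 2 Problem setting

Fix data $x$, a joint density $p_\theta(x,z)>0$ with finite evidence $p_\theta(x)$, and a proposal density $q_\phi(z)>0$ on $\mathbb R^D$. We call these a *pair*. Write $\lambda=(\theta,\phi)$ and

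$$\pi(z)=p_\theta(z|x),\qquad \ell(z)=\log p_\theta(x,z)-\log q_\phi(z),\qquad w=\pi/q_\phi .$$

When discussing gradients we assume a reparameterization $z=z_\phi(\epsilon)$, together with the domination conditions in Sec. B. An expectation over accepted samples is then an expectation over the accepted noise $\epsilon$. For models with only local latent variables, our objectives are summed over data points, each with its own threshold.

## 3 Background

### 3.1 Importance weighted bounds

Let $z_1,\dots,z_n$ be independent draws from $q_\phi$. A product of $k$ distinct weights is unbiased for $p_\theta(x)^k$, so Jensen's inequality gives

$$\mathcal I_{k,n}\equiv\frac1k\,\mathbb E\log\Big[\tbinom nk^{-1}\sum_{|S|=k}\prod_{j\in S}e^{\ell(z_j)}\Big]\le\log p_\theta(x).\tag{1}$$

The IWAE bound is $\mathcal I_{1,K}$. The general case is the natural comparison for a sampler that keeps $k$ out of every $n$ proposals. The posterior approximation associated with IWAE is the law $q^{\rm SIR}_K$ of one of $K$ proposals, chosen with probability proportional to its weight (Cremer et al., 2017; Domke and Sheldon, 2018).

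### 3.2 Variational Rejection Sampling

An *acceptance function* is a $C^1$ bijection $a:\mathbb R\to(0,1)$ that is integrable at $-\infty$ and whose derivative is positive and bounded. (R)VRS uses the logistic function $a=\sigma$. We omit the small floor that RVRS adds as a runtime safeguard. Define

$$a_T(z)=a(\ell(z)+T),\qquad Z=\mathbb E_q[a_T],\qquad r=q_\phi a_T/Z,\qquad \mathcal A=\ell-\log a_T .$$

Accepted samples have density $r$, and the ELBO is

$$\mathbb E_r[\mathcal A]+\log Z=\log p_\theta(x)-\mathrm{KL}(r\|\pi).$$

For each real $K>1$ there is a unique threshold $T_K$ with $Z=1/K$. An accepted sample then costs $K$ proposals on average. We write $\mathcal L_K$ for the ELBO at $T_K$.

For $a=\sigma$ and frozen $T$, the ELBO has gradient

$$
\begin{aligned}
g^{\rm ELBO}_\theta&=\mathbb E_r[\nabla_\theta\log p_\theta(x,z)]+\mathrm{Cov}_r\big[\mathcal A,\,(1-a_T)\nabla_\theta\log p_\theta(x,z)\big],\\
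g^{\rm ELBO}_\phi&=\mathrm{Cov}_r\big[\mathcal A,\,a_T\nabla_\phi\log q_\phi\big].
\end{aligned}\tag{2}
$$

RVRS uses an unbiased pathwise estimator of the second line and drops the covariance from the first. The simplified formulas in both papers print a minus sign before that covariance. The unsimplified formula in the RVRS supplement has the plus sign, which we verify in Sec. A.1. Only Prop. 1(B) and Sec. 7.2 depend on this sign.

## 4 Rejection sampling at a fixed acceptance rate

We compare (2) with the *direct gradient*

$$g^{\rm dir}=\mathbb E_r[d],\qquad d=\Big(\nabla_\theta\log p_\theta(x,z),\ \ \frac{\partial\mathcal A}{\partial z}\cdot\nabla_\phi z\Big).\tag{3}$$

Its first component is the truncated model gradient of RVRS. Its second is the path derivative of Roeder et al. (2017), applied to $r$ as though acceptance did not depend on $\phi$. For $a=\sigma$ this component of $d$ is $a_T\,\partial_z\ell\cdot\nabla_\phi z$. One accepted sample gives an unbiased estimate of (3), whereas the estimators of (2) need at least two.

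Each field is guaranteed to be a gradient under just one of the two treatments of the threshold.

| Always a gradient field? | frozen $T$ | fixed acceptance rate |
|---|---|---|
| $g^{\rm ELBO}$ | yes | no (Prop. 1) |
| $g^{\rm dir}$ | no (Prop. 1) | yes (Prop. 2) |

### 4.1 The ELBO gradient can diverge

Consider the model and defensive mixture proposal (Hesterberg, 1995)

$$z\sim\mathcal N(\theta,2),\quad x|z\sim\mathcal N(z+\theta,2),\quad x=0,\qquad q_\phi=\alpha\,\mathcal N(0,1)+(1-\alpha)\,\mathcal N(\phi,1).\tag{4}$$

The posterior is $\mathcal N(0,1)$ for every $\theta$, and $\log p_\theta(x)=-\theta^2/2+\text{const}$. At $(\theta,\phi)=(0,0)$ the evidence is maximal and the proposal is exact.

**Proposition 1.** *In (4) let $a=\sigma$ and $0<\alpha<1$, and let $I\subset(\alpha,1)$ be a compact interval. Suppose $T$ is adapted so that the acceptance rate follows an arbitrary piecewise continuous schedule $[0,\infty)\to I$.*

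**(A)** *There is $\phi_0=\phi_0(\alpha,I)$ such that, if $\dot\phi=g^{\rm ELBO}_\phi$ and $\phi(0)\ge\phi_0$, then $\phi$ and $\mathrm{KL}(r\|\pi)$ tend to $+\infty$ in finite time, however $\theta$ is updated.*

**(B)** *If in addition $\dot\theta=g^{\rm ELBO}_\theta$ and $\theta(0)\ne0$, then $\log p_\theta(x)$ decreases strictly to $-\infty$.*

**(C)** *The flow $\dot\lambda=g^{\rm dir}$ converges exponentially to $(0,0)$ from every initial point.*

**(D)** *At a constant acceptance rate in $(\alpha,1)$, $g^{\rm ELBO}$ is not the gradient of any function of $\lambda$. At constant $T$, the same is true of $g^{\rm dir}$.*

See Sec. A for the proof. Since $\alpha$ is arbitrary, every target rate is affected. Part (A) applies to the mean dynamics of RVRS with or without the covariance term in the model gradient.

The mechanism is as follows. At frozen $T$, moving the bad mixture component further from the posterior causes it to be rejected more often. This raises the ELBO by spending more computation. Adaptation then restores the acceptance rate by readmitting those samples, which are now worse than before.

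### 4.2 The objective behind the direct gradient

Let $\Phi(u)=\int_{-\infty}^u a$, and let $\Phi^*(b)=\sup_u\{bu-\Phi(u)\}$ for $0<b<1$. Define

$$J(\lambda,T)=K\,\mathbb E_q\Phi(\ell+T)-T+K\Phi^*(1/K),\qquad \mathcal F_K(\lambda)=\min_T J(\lambda,T).\tag{5}$$

The expectation is finite because $0\le\Phi(u)\le\Phi(0)+e^u$. The function $J$ is strictly convex in $T$ with $\partial_TJ=KZ-1$. So tuning the acceptance rate to $1/K$ is the same as carrying out the minimization in (5). For $a=\sigma$,

$$\mathcal F_K=\min_T\Big\{K\,\mathbb E_q\log(1+e^{\ell+T})-T\Big\}-\log K+(K-1)\log(1-1/K).\tag{6}$$

**Proposition 2.** *For every acceptance function and every $T$, we have $\nabla_\lambda J=KZ\,g^{\rm dir}$. The function $\mathcal F_K$ is continuously differentiable, and $\nabla\mathcal F_K=g^{\rm dir}$ at $T=T_K$.*

See Sec. B for the proof. At its target acceptance rate, the truncated model gradient of RVRS is therefore unbiased for $\nabla_\theta\mathcal F_K$.

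### 4.3 Comparison with importance weighting

It remains to decide whether $\mathcal F_K$ is a good objective. This is governed by two differential inequalities.

**Proposition 3.** *Let $a$ be an acceptance function.*

**(A)** *The inequality $\mathcal F_K\le\log p_\theta(x)$ holds for all pairs and all $K>1$ if and only if $a'\le a$. In that case $\mathcal F_K\le\mathcal L_K$.*

**(B)** *The inequality $\mathcal I_{k,n}\le\mathcal F_{n/k}$ holds for all pairs and all $1\le k<n$ if and only if $a'\ge a(1-a)$.*

**(C)** *Suppose $a(1-a)\le a'\le a$ and $K\ge2$ is an integer. Then for every pair*

$$\mathcal I_{1,K}\ \le\ \mathcal F_K\ \le\ \mathcal L_K\ \le\ \log p_\theta(x).\tag{7}$$

*Moreover, at $T=T_K$ we have $\mathbb E_\pi f(r/\pi)\le\mathbb E_\pi f(q_K^{\rm SIR}/\pi)$ for every convex $f:(0,\infty)\to\mathbb R$.*

**(D)** *The cost cannot be lowered. For any $a$, any integer $n$ and any real $K\in(1,n)$, some pair has $\mathcal L_K<\mathcal I_{1,n}$.*

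See Sec. C for the proof. The logistic function solves $a'=a(1-a)$, and the acceptance probability $e^u$ of classical rejection sampling solves $a'=a$. Thus (R)VRS uses the softest acceptance function for which (B) holds. At the same expected number of proposals per sample, it is never worse than IWAE, either as a bound or in any $f$-divergence to the posterior.

## 5 Convergence analysis

Prop. 2 suggests the following algorithm, which differentiates only through accepted samples.

> **Algorithm 1.** Input: cost $K>1$, step size $\gamma$, ratio $\eta$, initial point $(\lambda_0,T_0)$. Repeat:
>
> 1. Draw $z\sim q_\phi$ and $\xi\sim\mathrm{Bernoulli}(a_T(z))$.
> 2. Update simultaneously $\lambda\leftarrow\lambda+\gamma K\xi\,d$ and $T\leftarrow T-\gamma\eta\,(K\xi-1)$.

The curvature of $J$ in $T$ can be arbitrarily small, so $T$ need not stay close to $T_K$. This does no harm, because the error in the gradient is controlled by the error in the acceptance rate.

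**Proposition 4.** *Suppose $a'\le a$ and $P^*=\sup_\theta\log p_\theta(x)<\infty$. Suppose that $\tilde\ell(\lambda,\epsilon)=\ell(z_\phi(\epsilon))$ is $C^2$ in $\lambda$, with $|\nabla\tilde\ell|\le G$ and $\|\nabla^2\tilde\ell\|\le H$. Suppose also that, for all $\lambda$,*

$$\mathbb E_q\big[|\nabla_\theta\log p_\theta(x,z)|^2+|\partial_z\ell\cdot\nabla_\phi z|^2\big]\le V.$$

*If $\eta\ge1+G^2$, then the iterates $\lambda_i$ and acceptance rates $Z_i$ of Algorithm 1 satisfy*

$$\frac1N\sum_{i=0}^{N-1}\mathbb E\Big[|\nabla\mathcal F_K(\lambda_i)|^2+(KZ_i-1)^2\Big]\le\frac{P^*-2\mathcal F_K(\lambda_0)+J(\lambda_0,T_0)}{\gamma N}+\frac32\gamma K^3(1+G^2+H)(V+\eta^2).$$

*For $\gamma\propto N^{-1/2}$ the right side is $O(N^{-1/2})$.*

See Sec. D for the proof. We have not optimized the dependence on $K$.

Next we consider the gap as $K$ grows. Grover et al. (2018) wrote down the family

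$$a_\beta(u)=(1+e^{-\beta u})^{-1/\beta},$$

used $a_1=\sigma$, and left other choices to future work. Since $a_\beta'=a_\beta(1-a_\beta^\beta)$, the chain (7) holds for every $\beta\ge1$.

**Proposition 5.** *Let $a=a_\beta$ with $\beta\ge1$, let $T=T_K$, and suppose $M=\mathbb E_q[w^{1+\beta}]<\infty$.*

**(A)** *If $K^\beta>M$, then*

$$\mathrm{KL}(r\|\pi)\le\log p_\theta(x)-\mathcal F_K\le\frac{M-1}{\beta(\beta+1)(K^\beta-M)} .$$

*The second inequality is asymptotically exact: $K^\beta(\log p_\theta(x)-\mathcal F_K)\to\frac{M-1}{\beta(\beta+1)}$.*

**(B)** *Let $v$ be a coordinate of $\partial_z\ell\cdot\nabla_\phi z$ with $0<\mathbb E_q[w^{1+2\beta}v^2]<\infty$. The corresponding coordinate of $d$ is $a_T^\beta v$, and as $K\to\infty$*

$$\frac{|\mathbb E_r[a_T^\beta v]|}{\mathbb E_r[(a_T^\beta v)^2]^{1/2}}\longrightarrow\frac{|\mathbb E_q[w^{1+\beta}v]|}{\mathbb E_q[w^{1+2\beta}v^2]^{1/2}} .$$

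See Sec. E for the proof. For $\beta=1$ the leading term $(M-1)/(2K)$ equals that of IWAE, whose expansion also requires an inverse moment condition (Domke and Sheldon, 2018). For $\beta>1$ the gap is of strictly smaller order. By (B), whenever $\mathbb E_q[w^{1+\beta}v]\ne0$, a single backward pass has a signal-to-noise ratio that stays bounded away from zero. For the standard IWAE proposal gradient this ratio tends to zero (Rainforth et al., 2018).

## 6 Related Work

VRS is due to Grover et al. (2018). The truncated model gradient and the tuning of $T$ to a target acceptance rate are due to Jankowiak and Phan (2023). Xu et al. (2026) extend VRS to implicit proposals and choose the threshold by cross-validation.

The functional in (5) is, up to sign conventions, an optimized certainty equivalent (Ben-Tal and Teboulle, 2007). Its logistic case (6) is the logarithm of the Halász–Székely mean of the weights (Halász and Székely, 1976; Bochi et al., 2021). Up to a constant it is also the LogSumExp relaxation of Gladin et al. (2026), who prove an $O(1/K)$ approximation error and minimize it by stochastic gradients. These works already show that (6) is at most $\log\mathbb E_q e^\ell$. We add its identification with the RVRS update, its position in (7), the characterization in Prop. 3, and the higher-order rates.

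Bochi et al. compare the Halász–Székely mean with symmetric means through the generating function that we use in Sec. C.2. Their upper bound carries a correction factor, which our argument removes in expectation. A related comparison between classical and free sums is due to Heinävaara (2026).

Tamar et al. (2015) show that a naive likelihood-ratio gradient for conditional value at risk can have arbitrarily large error. This is the closest precedent we know for Prop. 1. The proof of Prop. 2 uses the double reparameterization of Tucker et al. (2019), which also repairs the signal-to-noise ratio of IWAE. Lyapunov functions like the one in Sec. D appear in minimax optimization under a Polyak–Łojasiewicz condition (Yang et al., 2022), which we do not need. Jackknife corrections to IWAE achieve higher-order bias but are no longer lower bounds (Nowozin, 2018).

For sampling alone, the clipped rule $\min(1,e^u)=\lim_{\beta\to\infty}a_\beta(u)$ is optimal at a given acceptance rate (Verine et al., 2024); see also Block and Polyanskiy (2023). Shin et al. (2026) and Kurennoy et al. (2026) prove that a uniform race and independence Metropolis–Hastings dominate importance resampling in every $f$-divergence, at a deterministic budget. Prop. 3(C) shows that at an expected budget even the suboptimal logistic rule does so. Its proof is a single-crossing argument in the manner of Karlin and Novikoff (1963).

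## 7 Examples

Both examples use $a=\sigma$ and can be checked by hand.

### 7.1 The four bounds

Let $e^\ell$ equal $1$ or $4$ with equal probability, and let $K=2$. Then $T_K=-\log2$, and the four terms of (7) are

$$0.805<\log\tfrac94\approx0.811<0.868<0.916 .$$

The larger weight has probability $0.65$ under $q_2^{\rm SIR}$, $2/3$ under $r$, and $0.8$ under $\pi$.

The autoencoder results of Jankowiak and Phan (2023, Table 1) show the same ordering. RVRS at rates $1/10$, $1/20$ and $1/40$ exceeds IWAE with $10$, $20$ and $40$ samples by $0.47$, $0.44$ and $0.26$ nats. Those models were trained separately, so this is consistent with (7) but not implied by it.

### 7.2 Sign reversal with bounded weights

Suppose the posterior does not depend on $\theta$. Then $g_\theta^{\rm dir}=\nabla_\theta\log p_\theta(x)$, while

$$g_\theta^{\rm ELBO}=\kappa\,\nabla_\theta\log p_\theta(x),\qquad\kappa=1-\mathrm{Cov}_r[\mathcal A,a_T].$$

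A negative $\kappa$ requires neither a mixture proposal nor heavy tails. Take any proposal, and let $w$ have two values with ratio $e^{10}$, the larger on a set of proposal probability $0.05$. Then $w<20$. At $K=10$ the two acceptance probabilities are $b_1\approx0.9992$ and $b_0\approx0.0527$, and the set has $r$-probability $\rho\approx0.4996$. Hence

$$\kappa=1-\rho(1-\rho)(b_1-b_0)\big(10-\log(b_1/b_0)\big)\approx-0.67 .$$

This reversal cannot occur if, under $q_\phi$, the variable $u=\ell+T$ has a density $e^{-U}$ on $\mathbb R$ with $U$ convex and $C^1$. Indeed $\mathcal A=\Phi(u)-T$, and integration by parts gives $\mathrm{Cov}_r[\Phi,U'+\sigma]=\mathbb E_r[\sigma]$. Both $\Phi$ and $U'$ are nondecreasing, so their covariance is nonnegative and $\kappa\ge1-\mathbb E_r[\sigma]>0$.

## 8 Discussion

At a fixed acceptance rate, dropping the covariance term from the model gradient gives the exact gradient of a bound at least as tight as IWAE. It is the unbiased proposal gradient that can fail. Replacing it by (3) gives one objective for $\theta$, $\phi$ and $T$, and a simpler algorithm.

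Our results have several limits. Prop. 1 concerns the mean dynamics of plain gradient ascent in a constructed example, and we do not claim that published experiments were affected. We have not evaluated Algorithm 1 empirically. The cost in Prop. 3 is an expectation, whereas that of IWAE is deterministic. Finally, in the hierarchical variant Semi-RVRS the local acceptance rates vary with the global latent variable. Applying Prop. 2 there would require thresholds that depend on that variable.

## A Proof of Proposition 1

### A.1 The two vector fields

At frozen $T$,

$$\nabla\,\mathbb E_r[\mathcal A]=\mathrm{Cov}_r[\mathcal A,\nabla\log(q_\phi a_T)]+\mathbb E_r[\nabla\log p_\theta(x,z)]-\mathbb E_r[\nabla\log(q_\phi a_T)].$$

The last term cancels $\nabla\log Z$. Since $\nabla\log a_T=(1-a_T)\nabla\ell$, this gives (2).

In (4), $\pi$ is the standard normal density. Let $\Pi$ be its distribution function and let $y\sim\pi$. Put

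$$t=T+\log p_\theta(x),\qquad R=q_\phi/\pi=\alpha+(1-\alpha)e^{\phi z-\phi^2/2},\qquad B=\log(R^{-1}+e^{-t}).$$

Then $a_T=1/(1+e^{-t}R)$ and $\mathcal A=\log p_\theta(x)+B$. For fixed $\phi$, the rate $Z$ increases strictly from $0$ to $1$ with $t$. So $t$ is a continuous function of $(\phi,Z)$ and does not involve $\theta$.

Write $\bar B=B-\mathbb E_rB$. We have $\nabla_\theta\log p_\theta(x,z)=-\theta$ and $\partial_\phi q_\phi(z)=(1-\alpha)(z-\phi)\pi(z-\phi)$. Therefore $g^{\rm ELBO}=(-\theta\kappa,\nu)$, where

$$\kappa=1+\mathbb E_r[\bar B(1-a_T)],\qquad\nu=\frac{1-\alpha}{Z}\,\mathbb E\big[y\,(a_T^2\bar B)(\phi+y)\big].\tag{8}$$

Also $\mathrm{KL}(r\|\pi)=-\mathbb E_rB-\log Z$.

The velocity $\nabla_\phi z$ is $1$ for draws from the moving component and $0$ otherwise, and $\partial_z\mathcal A=-\phi\,a_T(1-\alpha/R)$. Therefore

$$g^{\rm dir}=(-\theta,-\phi m),\qquad m=\frac{1-\alpha}{Z}\,\mathbb E\big[\big(a_T^2(1-\alpha/R)\big)(\phi+y)\big]>0.\tag{9}$$

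### A.2 Asymptotics

Take any sequence with $\phi\to\infty$ and $Z\to Z_*\in I$. Define $c$ by $t=\phi^2/2+c\phi$, so that

$$e^{-t}R(\phi+y)=\alpha e^{-t}+(1-\alpha)e^{\phi(y-c)}.\tag{10}$$

If $c$ were held fixed, we would have $a_T(y)\to1$ and $a_T(\phi+y)\to\mathbf 1\{y<c\}$ for almost every $y$. The acceptance rate would then tend to $\alpha+(1-\alpha)\Pi(c)$. The rate is increasing in $c$, so along our sequence $c\to c_*$, where

$$\alpha+(1-\alpha)\Pi(c_*)=Z_*.$$

The same limits for $a_T$ thus hold with $c_*$ in place of $c$.

Once $t\ge0$ we have $-t\le B\le\log(1+1/\alpha)$, so $B/\phi^2$ is uniformly bounded. Uniformly for bounded $y$,

$$B(y)/\phi^2\to0,\qquad B(\phi+y)/\phi^2\to-\tfrac12 .$$

Dominated convergence on each mixture component gives

$$\frac{\mathbb E_rB}{\phi^2}\to-\frac12\Big(1-\frac\alpha{Z_*}\Big),\qquad\frac{\bar B(\phi+y)}{\phi^2}\to-\frac{\alpha}{2Z_*}.\tag{11}$$

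Since $\mathbb E[y\mathbf 1\{y<c_*\}]=-\pi(c_*)$, (8) gives

$$\frac{\nu}{\phi^2}\to C\equiv\frac{\alpha(1-\alpha)\pi(c_*)}{2Z_*^2}>0 .$$

For $\kappa$, use $1-a_T=a_Te^{-t}R$ and split according to (10). The term $\alpha e^{-t}$ contributes $O(\phi^2e^{-t})=o(1)$. In the other term substitute $z=\phi+c+u/\phi$ to obtain

$$\kappa=1+o(1)+\frac1{Z\phi}\int q_\phi(z)\,\bar B(z)\,\frac{(1-\alpha)e^u}{\big(1+\alpha e^{-t}+(1-\alpha)e^u\big)^2}\,du .$$

The fraction is dominated by, and converges to, $\sigma'(u+\log(1-\alpha))$, which integrates to one. Also $q_\phi\le1$, and $q_\phi(z)\to(1-\alpha)\pi(c_*)$ for each $u$. By (11) and dominated convergence, $\kappa/\phi\to-C$.

Every sequence in $I$ has a convergent subsequence. Hence there are $\phi_0>0$ and $0<C_1<C_2$ such that

$$\frac{\nu}{\phi^2},\quad\frac{-\kappa}{\phi},\quad\frac{\mathrm{KL}(r\|\pi)}{\phi^2}\ \in\ [C_1,C_2]\qquad\text{for all }\phi\ge\phi_0,\ Z\in I.\tag{12}$$

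### A.3 Conclusion

**(A)** By (12), $\dot\phi\ge C_1\phi^2$. So $\phi$ blows up by time $1/(C_1\phi(0))$, and so does the KL divergence.

**(B)** The time derivative of $\log|\theta|$ is $-\kappa\ge C_1\phi\ge(C_1/C_2)\,\dot\phi/\phi$. So $|\theta|$ increases strictly to infinity.

**(C)** By (9), $\dot\theta=-\theta$ and $|\phi|$ is nonincreasing. The continuous positive function $m$ has a positive minimum on the compact set $\{|\phi|\le|\phi(0)|\}\times I$. Both coordinates therefore decay exponentially.

**(D)** At constant $Z$, $\nu$ does not depend on $\theta$. A potential would have the form $U_1(\theta)+U_2(\phi)$, which forces $\kappa$ to be constant. But $\kappa=1$ at $\phi=0$, and $\kappa\to-\infty$ as $\phi\to\infty$.

At constant $T$, the first component of (9) does not depend on $\phi$. A potential would force $m$ to be independent of $\theta$ for $\phi\ne0$. But $0<m\le\mathbb E_r[a_T]\le e^t/\alpha$, and $e^t\to0$ as $|\theta|\to\infty$. ∎

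## B Proof of Proposition 2

We assume that $\log p_\theta(x,z)$ and $\log q_\phi(z)$ are jointly $C^1$ in their parameters and $z$, and that $z_\phi(\epsilon)$ is $C^1$ in $\phi$. We also assume that each parameter value has a neighborhood $\mathcal U$ on which $\sup_{\mathcal U}|\nabla_\phi q_\phi(z)|$ is integrable in $z$, and on which

$$\sup_{\lambda,\lambda'\in\mathcal U}\Big(|\nabla_\lambda\ell_\lambda(z')|+|\partial_z\ell_\lambda(z')|\,|\nabla_{\phi'}z'|\Big),\qquad z'=z_{\phi'}(\epsilon),$$

is integrable in $\epsilon$. Since $a$ and $a'$ are bounded, these conditions justify the differentiations below and show that $J$ is $C^1$.

Let $v=\partial_z\ell\cdot\nabla_\phi z$. Differentiating (5) in reparameterized form gives

$$\nabla_\theta J=K\,\mathbb E_q[a_T\nabla_\theta\log p_\theta(x,z)],\qquad\nabla_\phi J=K\,\mathbb E_q[a_T(v-\nabla_\phi\log q_\phi)].$$

Now hold the function $a_T$ fixed and differentiate $\phi'\mapsto\mathbb E_{q_{\phi'}}[a_T]$ at $\phi'=\phi$, once through the density and once through the reparameterization. This gives

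$$\mathbb E_q[a_T\nabla_\phi\log q_\phi]=\mathbb E_q[a'(\ell+T)\,v].$$

Because $a_T\,\partial_z\mathcal A=(a_T-a'(\ell+T))\,\partial_z\ell$, we obtain $\nabla_\lambda J=K\mathbb E_q[a_Td]=KZg^{\rm dir}$.

The threshold $T_K(\lambda)$ is continuous, being the unique zero of a continuous function that is strictly increasing in $T$. By minimality,

$$J(\lambda',T_K(\lambda'))-J(\lambda,T_K(\lambda'))\le\mathcal F_K(\lambda')-\mathcal F_K(\lambda)\le J(\lambda',T_K(\lambda))-J(\lambda,T_K(\lambda)).$$

Both outer terms equal $\nabla_\lambda J(\lambda,T_K(\lambda))\cdot(\lambda'-\lambda)+o(|\lambda'-\lambda|)$. Since $KZ=1$ at $T_K$, the claim follows. ∎

## C Proof of Proposition 3

We use the identities $\Phi^*(a(u))=ua(u)-\Phi(u)$, $(\Phi^*)'=a^{-1}$ and $(\Phi^*)''(a(u))=1/a'(u)$. With $b=a(\ell+T_K)$, so that $\mathbb E_qb=1/K$, they give

$$\mathcal F_K=K\,\mathbb E_q[b\ell-\Phi^*(b)]+K\Phi^*(1/K).\tag{13}$$

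Both $b\ell$ and $\Phi^*(b)$ are integrable, because $|u|a(u)\le\Phi(0)$ for $u\le0$ and $\mathbb E_qe^\ell<\infty$.

### C.1 Sufficiency in (A)

By definition $\mathcal L_K=K\mathbb E_q[b\ell-b\log b]-\log K$. Let $\psi(b)=\Phi^*(b)-b\log b$. Then (13) gives

$$\mathcal L_K-\mathcal F_K=K\big(\mathbb E_q\psi(b)-\psi(\mathbb E_qb)\big).$$

If $a'\le a$, then $\psi''(a(u))=1/a'(u)-1/a(u)\ge0$. Jensen's inequality yields $\mathcal F_K\le\mathcal L_K\le\log p_\theta(x)$.

### C.2 Sufficiency in (B)

Let $K=n/k$. First take $a=\sigma$, and apply the acceptance test at $T=T_K$ independently to $z_1,\dots,z_n$. Given the proposals, the probability that exactly $k$ are accepted is

$$P=\frac{e^{kT}\sum_{|S|=k}\prod_{j\in S}e^{\ell(z_j)}}{\prod_{j=1}^n\big(1+e^{\ell(z_j)+T}\big)} .$$

Unconditionally the number accepted is binomial, so $\mathbb EP=\binom nkK^{-k}(1-1/K)^{n-k}$. The inequality $\mathbb E\log P\le\log\mathbb EP$ reads

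$$kT+k\,\mathcal I_{k,n}-n\,\mathbb E_q\log(1+e^{\ell+T})\le-k\log K+(n-k)\log(1-1/K).$$

Dividing by $k$ and comparing with (6) gives $\mathcal I_{k,n}\le\mathcal F_K^\sigma$. Here and below the label $\sigma$ marks the logistic case.

Now let $a'\ge a(1-a)$. Then $h=\Phi_\sigma^*-\Phi^*$ is convex on $(0,1)$, since $h''(a(u))=\frac1{a(1-a)}-\frac1{a'}\ge0$. Put $b=\sigma(\ell+T_K^\sigma)$. For every $T$, the definition of $\Phi^*$ and the tangent line to $h$ at $1/K$ give

$$\Phi(\ell+T)\ge b(\ell+T)-\Phi^*(b)\ge b(\ell+T)-\Phi_\sigma^*(b)+h(1/K)+h'(1/K)(b-1/K).$$

Multiply by $K$, take expectations, and apply (13) for $\sigma$. The result is $J(\lambda,T)\ge\mathcal F_K^\sigma$. Hence $\mathcal F_K\ge\mathcal F_K^\sigma\ge\mathcal I_{k,n}$.

### C.3 Necessity in (A) and (B)

Take a pair for which $\ell=\pm\delta$ with equal probability, and let $\delta\to0$. Then $\log p_\theta(x)=\log\cosh\delta=\delta^2/2+o(\delta^2)$.

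Put $u_K=a^{-1}(1/K)$. The equation $a(T_K+\delta)+a(T_K-\delta)=2a(u_K)$ first gives $|T_K-u_K|\le\delta$. Expanding it to first order then gives $T_K=u_K+o(\delta)$. Since $\mathbb E_q\ell=0$,

$$\mathcal F_K=K\,\mathbb E_q\big[\Phi(\ell+T_K)-\Phi(u_K)-a(u_K)(\ell+T_K-u_K)\big]=\frac{a'(u_K)}{a(u_K)}\,\frac{\delta^2}2+o(\delta^2).$$

So the inequality in (A) forces $a'(u_K)\le a(u_K)$, and $u_K$ ranges over all of $\mathbb R$.

For (B), write $\ell(z_j)=\delta e_j$ with independent signs $e_j$. Let $X=\sum_{j\in S}e_j$ for a uniformly random $k$-subset $S$. The cumulant expansion gives

$$k\,\mathcal I_{k,n}=\mathbb E\log\mathbb E[e^{\delta X}\mid e_{1:n}]=\tfrac{\delta^2}2\,\mathbb E\,\mathrm{Var}(X\mid e_{1:n})+O(\delta^3)=\tfrac{\delta^2}2\,(k-k^2/n)+O(\delta^3).$$

So the inequality in (B) forces $a'\ge a(1-a)$ at every point $a^{-1}(k/n)$. These points are dense and $a'$ is continuous.

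### C.4 Parts (C) and (D)

The chain (7) follows from (A) and (B). For the divergences, note that $q_K^{\rm SIR}=Kq_\phi\,s(\ell)$, where

$$s(u)=\mathbb E\,\sigma\Big(u-\log\sum_{j=2}^Ke^{\ell(z_j)}\Big).$$

By Jensen's inequality, $s'=\mathbb E[\sigma(1-\sigma)]\le s(1-s)$. Since $a'\ge a(1-a)$, the continuous function $\operatorname{logit}a(u+T_K)-\operatorname{logit}s(u)$ is nondecreasing. It has a zero $u_0$, because $a(\ell+T_K)$ and $s(\ell)$ have the same mean under $q_\phi$.

Let $X=r/\pi=Kp_\theta(x)e^{-\ell}a(\ell+T_K)$ and $Y=q_K^{\rm SIR}/\pi$. Since $a'\le a$, $X$ is a nonincreasing function of $\ell$. Let $x_0$ be its value at $\ell=u_0$. Then

$$x_0\le X\le Y\ \text{ on }\{\ell\le u_0\},\qquad Y\le X\le x_0\ \text{ on }\{\ell>u_0\}.$$

Subtract from $f$ a supporting line at $x_0$ to get a nonnegative convex function $\tilde f$ that vanishes at $x_0$. Then $\tilde f(X)\le\tilde f(Y)$ pointwise. Integrating against $\pi$ and using $\mathbb E_\pi X=\mathbb E_\pi Y=1$ proves (C).

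For (D), let $\ell=L>0$ with probability $\varepsilon$ and $\ell=0$ otherwise. Since $r\le Kq_\phi$,

$$\mathcal L_K=\mathbb E_r\ell-\mathrm{KL}(r\|q_\phi)\le K\varepsilon L,\qquad\mathcal I_{1,n}\ge\big(1-(1-\varepsilon)^n\big)L-\log n .$$

As $K<n$, we can choose $\varepsilon$ with $1-(1-\varepsilon)^n>K\varepsilon$ and then take $L$ large. ∎

## D Proof of Proposition 4

We have $\nabla_\lambda J=K\mathbb E[a(\tilde\ell+T)\nabla\tilde\ell]$, and $\nabla\mathcal F_K$ is the same expression at $T_K$. The difference $a(\tilde\ell+T)-a(\tilde\ell+T_K)$ has the same sign for every $\epsilon$. Therefore

$$|\nabla_\lambda J-\nabla\mathcal F_K|\le G\,|KZ-1|.\tag{14}$$

Let $W=2\mathcal F_K-J$, so that $W\le\mathcal F_K\le P^*$. We first bound its Hessian. Since $a'\le a\le1$, the Hessian of $J$ in $(\lambda,T)$ has norm at most $K(1+G^2+H)$. The implicit function theorem gives $\nabla T_K=-\mu$ with $\mu=\mathbb E[a'\nabla\tilde\ell]/\mathbb E[a']$, and hence

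$$\nabla^2\mathcal F_K=K\,\mathbb E\big[a\,\nabla^2\tilde\ell+a'\,(\nabla\tilde\ell-\mu)(\nabla\tilde\ell-\mu)^\top\big].$$

Here $a$ and $a'$ are evaluated at $\tilde\ell+T_K$. A covariance is bounded by the corresponding second moment, and $K\mathbb E[a']\le K\mathbb E[a]=1$. So this matrix has norm at most $H+G^2$, and

$$\|\nabla^2W\|\le\Lambda\equiv3K(1+G^2+H).$$

By Prop. 2, one step of Algorithm 1 has conditional mean $\gamma(\nabla_\lambda J,-\eta\,\partial_TJ)$. Its conditional second moment is at most $\gamma^2K^2(V+\eta^2)$, because $0\le1-a'/a\le1$ and $|K\xi-1|\le K$. By (14) and $\eta\ge1+G^2$,

$$
\begin{aligned}
\nabla W\cdot(\nabla_\lambda J,-\eta\,\partial_TJ)&=|\nabla\mathcal F_K|^2-|\nabla_\lambda J-\nabla\mathcal F_K|^2+\eta(KZ-1)^2\\
&\ge|\nabla\mathcal F_K|^2+(KZ-1)^2 .
\end{aligned}
$$

Taylor's theorem now gives

$$\mathbb E[W_{i+1}-W_i]\ge\gamma\,\mathbb E\big[|\nabla\mathcal F_K(\lambda_i)|^2+(KZ_i-1)^2\big]-\tfrac12\Lambda\gamma^2K^2(V+\eta^2).$$

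Sum over $i<N$, use $W_N\le P^*$, and divide by $\gamma N$. ∎

## E Proof of Proposition 5

Adding a constant to $\ell$ shifts $\mathcal F_K$ and $\log p_\theta(x)$ equally and leaves $r$ unchanged. So we may assume $p_\theta(x)=1$, that is, $e^\ell=w$. Let $T(\zeta)$ be the threshold with acceptance rate $\zeta$, and put $\tau=e^{T(\zeta)}$. Then

$$\zeta=\tau\,\mathbb E_\pi\big[(1+\tau^\beta w^\beta)^{-1/\beta}\big]\ge\tau(1+\tau^\beta M)^{-1/\beta}\tag{15}$$

by Jensen's inequality. If $M\zeta^\beta<1$, this gives $\tau^\beta\le\zeta^\beta/(1-M\zeta^\beta)$. Since $a^{-1}(\zeta)=\frac1\beta\log\frac{\zeta^\beta}{1-\zeta^\beta}$,

$$T(\zeta)-a^{-1}(\zeta)\le\frac1\beta\log\frac{1-\zeta^\beta}{1-M\zeta^\beta}\le\frac{(M-1)\zeta^\beta}{\beta(1-M\zeta^\beta)}.\tag{16}$$

As $\zeta\to0$ we have $\tau\to0$. Because $0\le1-(1+y)^{-1/\beta}\le y/\beta$ for $y\ge0$, dominated convergence in (15) gives $\zeta/\tau=1-M\tau^\beta/\beta+o(\tau^\beta)$. Hence

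$$\tau/\zeta\to1,\qquad T(\zeta)-a^{-1}(\zeta)=\frac{M-1}\beta\,\zeta^\beta+o(\zeta^\beta).\tag{17}$$

By (5),

$$\zeta\,\mathcal F_{1/\zeta}=\mathbb E_q\Phi(\ell+T(\zeta))-\zeta T(\zeta)+\Phi^*(\zeta).$$

Each term on the right tends to zero with $\zeta$, by (17) and dominated convergence. The function $T(\zeta)$ is $C^1$ by the implicit function theorem. The derivative of the right side is $a^{-1}(\zeta)-T(\zeta)$, since the terms containing $T'(\zeta)$ cancel. Therefore

$$\log p_\theta(x)-\mathcal F_K=K\int_0^{1/K}\big(T(\zeta)-a^{-1}(\zeta)\big)\,d\zeta .$$

Insert (16), using $M\ge1$ and $1-M\zeta^\beta\ge1-MK^{-\beta}$, to get the upper bound in (A). Insert (17) to get the limit. The bound on $\mathrm{KL}(r\|\pi)$ is Prop. 3(A).

For (B), note that $1-a'/a=a^\beta$, so the coordinate of $d$ is $a_T^\beta v$. For $j=1,2$,

$$K^{j\beta}\,\mathbb E_r\big[(a_T^\beta v)^j\big]=\mathbb E_q\big[(Ka_T)^{1+j\beta}v^j\big].$$

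By (17) with $\zeta=1/K$, the function $Ka_T=K\tau w(1+\tau^\beta w^\beta)^{-1/\beta}$ converges pointwise to $w$ and is at most $2w$ for large $K$. The function $w^{1+2\beta}v^2$ is integrable by assumption, and $w^{1+\beta}|v|$ is integrable by the Cauchy–Schwarz inequality. By dominated convergence the right side tends to $\mathbb E_q[w^{1+j\beta}v^j]$. Taking the ratio proves (B). ∎
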